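\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Rk}{\mathcal{R}_{\mathrm{kkt}}}
\newcommand{\Rn}{\mathcal{R}_{\mathrm{nat}}}
\newcommand{\eps}{\varepsilon}

\title{Linear Speedup and Optimal Round Complexity for\\
Composite Federated Learning with Private Regularizers}
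\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the round complexity of nonconvex composite federated
learning when each client has its own nonsmooth regularizer or constraint.
Linear speedup in the number of clients and local queries remains possible.
However, the number of rounds needed for an $\eps$-KKT point rises from
$\Theta(\eps^{-2})$ with a shared regularizer to $\Theta(\eps^{-5/2})$ with
private Lipschitz regularizers, and to $\Theta(\eps^{-3})$ with arbitrary
private ones. The upper and lower bounds agree up to absolute constants. The
lower bounds hold for all randomized algorithms, any number of local oracle
calls, and messages of any size. We also obtain tight bounds for the natural
residual, and the optimal cost of private regularizers under the
Polyak--{\L}ojasiewicz condition. As a consequence, the known exponent $5/2$
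for nonconvex composite optimization with affine constraints under Slater's
condition is optimal.
\end{abstract}

\section{Introduction}

In federated learning (FL), several clients train one model while their data
stay local. Composite FL adds a nonsmooth term that expresses a penalty or a
constraint \citep{yuan2021}. This term is usually taken to be the same for all
clients, but it often depends on local data. Examples are a hinge or
absolute-deviation loss on a client's samples, a fairness penalty for its
population, and its own feasible set \citep{nedic2010}. We therefore study
\begin{equation}\label{eq:P}
\min_{x\in\R^p}\ \psi(x):=f(x)+\varphi(x),\qquad
f:=\avg f_i,\qquad \varphi:=\varphi_0+\avg\varphi_i .
\end{equation}
The \emph{shared} regularizer $\varphi_0$ is known to everyone. Only client $i$
can evaluate stochastic gradients of the smooth nonconvex loss $f_i$ and the
proximal operator of its \emph{private} regularizer,
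\[
\prox_{\gamma\varphi_i}(x):=\arg\min_y\Big\{\varphi_i(y)+\frac1{2\gamma}\norm{y-x}^2\Big\}.
\]

For $\varphi_1=\dots=\varphi_n=0$, \citet{huang2026} showed that their method
FedNMap finds an $\eps$-stationary point in
$\cO(\sigma^2/(nQ\eps^4)+1/\eps^2)$ rounds. Here $Q$ is the number of local
steps and $\sigma^2$ is the gradient variance. The factor $1/(nQ)$ is called
\emph{linear speedup}. Their bound allows the losses to differ arbitrarily, and
it has the same order as the bound for smooth problems
\citep{karimireddy2020}. It relies on every client being able to apply the
proximal operator of the whole nonsmooth part. In \eqref{eq:P} no participant
can do so. This leads to the following question.
\begin{center}
\textit{When the nonsmooth terms also differ across clients, is linear speedup
still possible,\\ and how many communication rounds does it require?}
\end{center}

We answer both parts. Linear speedup is possible, but the term $1/\eps^2$ must
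be replaced by a larger power of $1/\eps$, which we determine. The main
difficulty is the lower bound. An approximate KKT point lets the clients
disagree slightly, and in the usual hard instances this freedom creates easy
solutions. We construct an instance that stays hard under such disagreement
and whose Lagrange multipliers remain bounded.

\subsection{Related Works}

For convex problems the cost of private nonsmooth terms is understood. Lower
bounds that split a chain of coordinates between two functions were given by
\citet{arjevani2015} and, for proximal oracles, by \citet{woodworth2016}.
\citet{alghunaim2021} used the latter to show that agent-specific regularizers
rule out dimension-free linear convergence. \citet{palenzuela2025} reduce the
number of rounds in nonsmooth convex FL by local steps.

Giving each client a copy of $x$ turns \eqref{eq:P} into a composite problem
with affine constraints. For nonconvex problems of this form with exact
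gradients, \citet{kong2019} find an $\eps$-KKT point in $\cO(\eps^{-3})$ steps.
Under Slater's condition on a bounded domain, \citet{lin2022} and
\citet{lixu2021} need $\tilde\cO(\eps^{-5/2})$ steps. For polyhedral sets,
\citet{zhang2022} obtain $\cO(\eps^{-2})$, with a constant that depends on an
error bound for the instance. The lower bound of \citet{liu2025} is
$\Omega(\eps^{-2})$ times a condition number of the constraint matrices. To our
knowledge it was open whether the exponent $5/2$ can be reduced for general
convex sets. Table~\ref{tab:comp} summarizes these results.

Our hard instance builds on the chain of \citet{carmon2020}, and hides it by a
random rotation as they and \citet{woodworth2016} do. Slowing such a chain by
linear couplings is an idea of \citet{sun2019}, \citet{li2021} and
\citet{liu2025}. For smooth nonconvex--concave minimax problems with gradient
oracles, a lower bound of order $\eps^{-3}$ is now available
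\citep[see][]{song2026}. It is the analogue of our bound for the natural
residual. The ingredient that yields the exponent $5/2$ is the sliding window
in Section~\ref{sec:analysis}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Private terms & Noise term & Remaining term\\
\midrule
\citet{huang2026} & none & $\cO(\sigma^2/(nQ\eps^4))$ & $\cO(\eps^{-2})$\\
\citet{kong2019} & convex & exact gradients & $\cO(\eps^{-3})$\\
\citet{lin2022} & convex, Slater & exact gradients & $\tilde\cO(\eps^{-5/2})$\\
\citet{liu2025} & convex & exact gradients & $\Omega(\eps^{-2})$\\
\midrule
This work & weakly convex, Lipschitz & $\Theta(\sigma^2/(nQ\eps^4))$ & $\Theta(\eps^{-5/2})$\\
This work & weakly convex & $\Theta(\sigma^2/(nQ\eps^4))$ & $\Theta(\eps^{-3})$\\
This work & convex sets, Slater & exact gradients & $\Theta(\eps^{-5/2})$\\
\bottomrule
\end{tabular}
\caption{Complexity of finding an $\eps$-KKT point, with the other parameters
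fixed. Rows two to four are results for affinely constrained problems.}
\label{tab:comp}
\end{table}

\subsection{Main Contribution}

Let $L$ be the smoothness constant, $\Delta$ the initial gap, and
$G\in[0,\infty]$ the Lipschitz constant of the private regularizers.
\begin{itemize}
\item \textit{Optimal complexity with linear speedup.} The number of rounds
that is necessary and sufficient for an $\eps$-KKT point is
\[
\Theta\left(\frac{L\Delta\sigma^2}{nQ\eps^4}
+\frac{L\Delta}{\eps^2}\sqrt{1+\min\Big\{\frac G\eps,\frac{L\Delta}{\eps^2}\Big\}}\right).
\]
For the natural residual, the square root is replaced by $1+G/\eps$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). These two measures are
interchangeable with a shared regularizer, but have different complexities
with private ones.
\item \textit{The Polyak--{\L}ojasiewicz (PL) condition.} With PL modulus
$\mu$, linear speedup holds as well. Private regularizers add
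$\cO(LG/(\mu^{3/2}\eps^{1/2}))$ rounds, and this term is optimal
(Theorem~\ref{thm:PL}).
\item \textit{Constrained nonconvex optimization.} Finding an $\eps$-KKT point
over an intersection of three compact convex sets takes $\Theta(\eps^{-5/2})$
gradient evaluations and projections, even if the intersection contains a ball
of constant radius (Corollary~\ref{cor:slater}).
\end{itemize}

\subsection{Notation and Assumptions}

Norms are Euclidean and $t_+:=\max\{t,0\}$. The letters $c$ and $C$ denote
positive absolute constants that may change between occurrences. A function
$h$ is $\rho$-weakly convex if $h+\frac\rho2\norm{\cdot}^2$ is convex, and
$\partial h$ is its subdifferential.

\begin{assumption}\label{as:noise}
Given the past, a gradient query by client $i$ at $x$ returns a vector with
mean $\nabla f_i(x)$ and variance at most $\sigma^2$. Different queries use
independent samples.
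\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and the starting point $x_0$ satisfies
\[
\psi(x_0)-\underline\psi\le\Delta,\qquad
\underline\psi:=\inf(f+\varphi_0)+\avg\inf\varphi_i .
\]
\end{assumption}

Without private terms this is the usual bound on the initial gap. If all terms
are nonnegative, one can take $\Delta=\psi(x_0)$. We write $k:=L\Delta/\eps^2$.

\begin{assumption}\label{as:reg}
The functions $\varphi_0,\dots,\varphi_n$ are proper, lower semicontinuous and
$\rho$-weakly convex with $\rho\le L$. The functions
$\varphi_1,\dots,\varphi_n$ are $G$-Lipschitz. The value $G=\infty$ imposes no
restriction and allows indicator functions.
\end{assumption}

The condition $\rho\le L$ can always be met by replacing $L$ with $L+\rho$. The
last assumption is used only in Theorem~\ref{thm:PL}.

\begin{assumption}\label{as:PL}
For some $\mu\in(0,L]$ and all $x$ with $\psi(x)<\infty$, we have
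$2\mu(\psi(x)-\psi^*)\le\dist(0,\partial\psi(x))^2$, where $\psi^*:=\inf\psi$.
\end{assumption}

\textit{Stationarity.} The \emph{KKT residual} is defined by
\begin{equation}\label{eq:kkt}
\Rk(x)^2:=\inf\Big\{\Big\Vert\nabla f(x)+v_0+\avg v_i\Big\Vert^2
+\frac{L^2}n\sum_{i=1}^n\norm{y_i-x}^2\Big\},
\end{equation}
where the infimum is over $v_0\in\partial\varphi_0(x)$, $y_i\in\R^p$ and
$v_i\in\partial\varphi_i(y_i)$. It combines the stationarity error with the
consensus error. Without private terms it equals $\dist(0,\partial\psi(x))$.
The \emph{natural residual} is
\[
\Rn(x):=\gamma^{-1}\norm{x-\prox_{\gamma\varphi}(x-\gamma\nabla f(x))},
\qquad\gamma:=1/(6L).
\]

\textit{Algorithms.} We use the intermittent communication model of
\citet{woodworth2018}. In each of $T$ rounds, client $i$ makes at most $Q$
gradient queries and at most $Q$ proximal queries to its own functions. The
proximal parameter is arbitrary, as long as the subproblem is strongly convex.
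A query may depend on shared randomness, on the client's previous answers, and
on all answers that any client received in earlier rounds. The output is any
function of the randomness and all answers. There is no span assumption and no
limit on message size.

\section{FedEnv: Federated Learning with Moreau Envelopes}

For $\beta\ge2L$, client $i$ replaces its regularizer by the Moreau envelope
\[
e_i(x):=\min_y\Big\{\varphi_i(y)+\frac\beta2\norm{y-x}^2\Big\}.
\]
One proximal query gives its gradient:
\begin{equation}\label{eq:env}
\nabla e_i(x)=\beta(x-y_i)\in\partial\varphi_i(y_i),\qquad
y_i=\prox_{\varphi_i/\beta}(x).
\end{equation}
The method takes inexact proximal gradient steps on
$\psi_\beta:=f+\varphi_0+\avg e_i$.

\textit{Gradient phase.} At the iterate $x_t$, each client draws $Q$ stochastic
gradients in each of $B:=1+\lfloor\sigma^2/(nQ\eps^2)\rfloor$ rounds. The
server averages all of them to obtain $g_t$.

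\textit{Proximal phase.} The server approximately minimizes
$M_t:=\phi_t+\chi_t$, where
\[
\phi_t(x):=\ip{g_t,x-x_t}+\frac{5L}2\norm{x-x_t}^2+\avg e_i(x),\qquad
\chi_t(x):=\varphi_0(x)+\frac L2\norm{x-x_t}^2 .
\]
Put $\hat L:=\beta+5L$, $\varkappa:=\hat L/(3L)$ and
$J:=\lceil2\sqrt\varkappa\rceil$. Define $\mathrm{Acc}_t(x):=z^J$, where
$z^0=\bar z^0=x$ and
\begin{equation}\label{eq:fista}
z^{j+1}=\prox_{\chi_t/\hat L}\big(\bar z^j-\nabla\phi_t(\bar z^j)/\hat L\big),
\qquad
\bar z^{j+1}=z^{j+1}+\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}(z^{j+1}-z^j).
\end{equation}
Each step of \eqref{eq:fista} takes one round. In every round of
Algorithm~\ref{alg}, a client sends one vector.

\begin{algorithm}[t]
\caption{FedEnv with parameters $\eps$, $\beta$ and $H$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,H-1$}
\STATE Compute $g_t$ in $B$ rounds.
\STATE Compute $x_{t+1}=\mathrm{Acc}_t(x_t)$ in $J$ rounds.
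\ENDFOR
\STATE Draw $\hat t$ uniformly from $\{0,\dots,H-1\}$.
\STATE Apply $\mathrm{Acc}_{\hat t}$ to $x_{\hat t}$ a total of
$\lceil\log_2\varkappa\rceil$ times, obtaining $z$.
\STATE \textbf{Output:}
$\hat x=\prox_{\chi_{\hat t}/\hat L}(z-\nabla\phi_{\hat t}(z)/\hat L)$.
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with Existing Algorithms}

FedEnv is assembled from known parts. Its outer loop is minibatch proximal SGD
\citep{ghadimi2016}. Passing to envelopes amounts to a quadratic penalty on
the consensus constraints, as in \citet{kong2019} and \citet{lin2022}; see also
\citet{bohm2021}. Each subproblem is solved only until its gap is halved, which
avoids logarithmic factors. FedNMap moves the local model between queries,
whereas FedEnv uses its $Q$ queries as a minibatch. By
Theorem~\ref{thm:lower}, no other use of them is better in the worst case.

\section{Convergence Results}

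We first give the guarantee for general nonconvex losses.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:noise}--\ref{as:reg} hold, let $k\ge1$, and set
$H=\lceil k\rceil$. Define
\[
T_{\mathrm{kkt}}:=\frac{k\sigma^2}{nQ\eps^2}+k\sqrt{1+\min\{G/\eps,k\}},\qquad
T_{\mathrm{nat}}:=\frac{k\sigma^2}{nQ\eps^2}+k\Big(1+\frac G\eps\Big).
\]
\begin{enumerate}
\item[(a)] With $\beta=L(2+\min\{G/\eps,k\})$, Algorithm~\ref{alg} uses
$\cO(T_{\mathrm{kkt}})$ rounds and $\E\,\Rk(\hat x)^2\le C\eps^2$.
\item[(b)] If $G<\infty$ and $\beta=L(2+G^2/\eps^2)$, then lines 1--5 use
$\cO(T_{\mathrm{nat}})$ rounds and $\E\,\Rn(x_{\hat t})^2\le C\eps^2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Our main result is that both bounds are optimal.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds whenever
$n\ge2$, $Q\ge1$, $\sigma\ge0$, $G\in[0,\infty]$ and $k\ge C$.
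\begin{enumerate}
\item[(a)] If $T\le cT_{\mathrm{kkt}}$ and $p$ is large enough, then for every
randomized $T$-round algorithm there is an instance satisfying
Assumptions~\ref{as:noise}--\ref{as:reg} on which its output $\hat x$ has
$\E\,\Rk(\hat x)^2>\eps^2$.
\item[(b)] For $G<\infty$, the same holds with $T_{\mathrm{nat}}$ and $\Rn$.
\end{enumerate}
All regularizers in these instances are convex.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
Linear speedup holds exactly as long as the noise term dominates. For the KKT
residual, with the other parameters fixed, this means $nQ=\cO(\eps^{-2})$ for a
shared regularizer, $nQ=\cO(\eps^{-3/2})$ for private Lipschitz regularizers,
and $nQ=\cO(\eps^{-1})$ for arbitrary private ones. When $G\ge C\eps$, our hard
instances have $f_1=\dots=f_n$, so the additional rounds are due to the
regularizers alone.
\end{remark}

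Under the PL condition, accuracy is measured by the objective gap.

\begin{theorem}\label{thm:PL}
Let Assumptions~\ref{as:noise}--\ref{as:PL} hold with $G<\infty$ and
$\eps\le\Delta/2$. A restarted version of Algorithm~\ref{alg} finds $x$ with
$\E[\psi(x)-\psi^*]\le\eps$ in
\[
\cO\left(\frac{L\sigma^2}{nQ\mu^2\eps}+\frac L\mu\cdot\frac G{\sqrt{\mu\eps}}
+\frac L\mu\log\frac\Delta\eps\right)
\]
rounds. Conversely, let $n\ge2$, $\mu\le cL$ and
$\eps\le c\min\{\Delta,G^2/\mu\}$. In large enough dimension, every randomized
algorithm with this guarantee needs at least $cLG/(\mu\sqrt{\mu\eps})$ rounds,
for any $Q$ and even if $\sigma=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:PL}.\end{proof}

\begin{remark}
We prove optimality only for the middle term, which is the one caused by
private regularizers. The other two already occur for smooth problems. See
\citet{masiha2026} and \citet{yue2023} for the corresponding single-machine
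lower bounds.
\end{remark}

The exponent $5/2$ also governs well-conditioned constrained problems.

\begin{corollary}\label{cor:slater}
Let $n=2$, $\sigma=0$ and $L=1$. Let $\varphi_0,\varphi_1,\varphi_2$ be
indicators of closed convex subsets of the unit ball whose intersection
contains $x_0=0$ and some ball of radius $1/18$. Let $f_1=f_2=f$ with
$\norm{\nabla f}\le1$ on the unit ball. For $\eps\le c$, the number of gradient
evaluations and projections that a randomized algorithm needs to guarantee
$\E\,\Rk(\hat x)^2\le\eps^2$ in every dimension is $\Theta(\eps^{-5/2})$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:slater}.\end{proof}

\begin{remark}
The problem in Corollary~\ref{cor:slater} is to minimize
$f(x)+\varphi_0(x)+\varphi_1(y_1)+\varphi_2(y_2)$ subject to $x=y_1=y_2$. Its
domain is compact, Slater's condition holds with a constant margin, and the
constraint matrix has constant condition number. Summing the three block
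stationarity conditions shows that any $\eps$-KKT point of it has
$\Rk(x)=\cO(\eps)$. Hence the exponent obtained by \citet{lin2022} and
\citet{lixu2021} is optimal.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

The upper bounds follow from an estimate for one outer step. Write
$\xi_t:=g_t-\nabla f(x_t)$ and $\cD_t:=M_t(x_t)-\min M_t$.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:noise}--\ref{as:reg} hold. Then
$\E\norm{\xi_t}^2\le\eps^2$, the function $M_t$ is $3L$-strongly convex, and
$\mathrm{Acc}_t$ at least halves the gap $M_t-\min M_t$. For all $y$,
\begin{equation}\label{eq:descent}
\psi_\beta(y)\le\psi_\beta(x_t)+M_t(y)-M_t(x_t)+\frac{\norm{\xi_t}^2}{10L}.
\end{equation}
If $G<\infty$, put $\zeta:=G^2/(2\beta)$ and
$x_t^+:=\prox_{\gamma\varphi}(x_t-\gamma g_t)$. Then
$\psi_\beta\le\psi\le\psi_\beta+\zeta$, and
\begin{equation}\label{eq:true}
2L\norm{x_t^+-x_t}^2\le\cD_t+\zeta,\qquad
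\psi(x_t)-\psi(x_t^+)\le C\big(\cD_t+\zeta+\norm{\xi_t}^2/L\big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

The lower bounds use one family of instances. We describe it in units in which
$L$ and $\eps$ are absolute constants.

\textit{Coordinates.} Fix integers $m\ge1$ and $1\le w\le K/2$. A vector
$z\in\R^N$, $N:=K(m+2)$, consists of $K$ consecutive \emph{stages}
$(a_j,r_{j,1},\dots,r_{j,m},b_j)$. For each stage, $Az$ lists the $m+1$
differences of neighbors in the sequence
\[
a_j/\sqrt m,\quad r_{j,1},\quad\dots,\quad r_{j,m},\quad b_j/\sqrt m .
\]
We call these differences \emph{edges}. The matrices $A_1$ and $A_2$ contain
the odd-numbered and the even-numbered edges of each stage. The kernel of $A$
is spanned by the orthogonal vectors $\nu_1,\dots,\nu_K$, where $\nu_j$ equals
$(1,m^{-1/2},\dots,m^{-1/2},1)$ on stage $j$ and zero elsewhere. Note that
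$\norm{\nu_j}^2=3$.

\textit{The idea.} The smooth loss will push $a_j$ upward once $b_{j-1}$ is
large. One group of clients penalizes $A_1z$ and the other penalizes $A_2z$,
so the push takes about $m$ rounds to reach $b_j$. A consensus error of order
one allows $a_j-b_j$ to be of order $m$. The push must therefore persist over
that whole range. Transmitting it requires a multiplier of norm about $m$, so
leaving it on in all stages would require $G\approx m\sqrt K$. Turning it off
as soon as $b_j$ is large would create a barrier, and with it a stationary
point. Instead we let the push fade over the next $w$ stages. With $w=m^2$,
each stage absorbs a barrier of constant height, and $G\approx m\sqrt w=m^2$
suffices. The resulting number of rounds is $Km\approx K\sqrt G$.

\textit{The smooth part.} Let $\Psi$ be a smooth nondecreasing function that
equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Let
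\begin{align*}
\Phi(t)&:=\int_{-\infty}^t\min\{1,(3-|s|)_+\}\,ds,&
\Gamma(t)&:=\int_{-\infty}^t\min\{1,(2-|s-3|)_+\}\,ds,\\
S(t)&:=\int_t^\infty\min\{1,(61-s)_+\}\,ds,&
W(t)&:=\tfrac12(-1-t)_+^2 .
\end{align*}
The \emph{window} of $l$ is $I_l:=\{j\ge1:l-w<j\le l\}$. Put
$q_l:=\frac1{2w}\sum_{j\in I_l}(a_j-1)_+^2$. With the conventions
$\Psi(b_0):=1$ and $\Psi(b_{K+1}):=0$, define
\begin{equation}\label{eq:F}
\begin{aligned}
F(z):=\sum_{j=1}^K\Big[&-\Psi(b_{j-1})\Phi(a_j)-\Psi(b_{j+1})\Phi(b_j)-\Gamma(b_j)
+(1-\Psi(b_j))S(q_j)\\
&+W(a_j)+W(b_j)+2(b_j-5)_+^2\Big].
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:F}
The function $F$ has the following properties.
\begin{enumerate}
\item[(a)] $\nabla F$ is $C$-Lipschitz and $\norm{\nabla F(0)}=1$. With
$z^*:=5\sum_j\nu_j$, we have $F(0)-F(z^*)\le CK$ and
$F(z)-F(z^*)\ge\sum_j(3-\Gamma(b_j))\ge0$ for all $z$.
\item[(b)] Suppose that coordinates $\ell$ and $\ell+1$ belong to the same
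stage. On the set where all coordinates after the $\ell$-th lie in $(-1,1)$,
$F$ does not depend on those coordinates.
\item[(c)] For every $z$ there is $z'$ with $\norm{z'}\le56\sqrt K$,
$\ip{\nabla F(z),z-z'}\ge0$, and $|Az'|\le|Az|$ entrywise.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:F}.\end{proof}

The next lemma is the core of the argument. The vector $u$ stands for the
subgradient of the regularizers, and the slack $w$ in \eqref{eq:chain} will
absorb the consensus error.

\begin{lemma}\label{lem:chain}
Let $u\in\R^N$ be orthogonal to $\nu_1,\dots,\nu_K$, and suppose that
\begin{equation}\label{eq:chain}
\norm{\nabla F(z)+u}\le\tfrac14,\qquad
\ip{u,z}\ge28m\sqrt w\,\norm{Az}-w .
\end{equation}
Then $b_j>4$ for all $j\le K-w+1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

\textit{The instance.} Set
\[
D:=168m\sqrt w,\qquad\eta:=\frac1{D\sqrt N},\qquad
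R:=112\sqrt K+20w,\qquad R':=R+\sqrt n .
\]
Let $U\in\R^{p\times N}$ have orthonormal columns. Let $\pi(x):=R\pi_0(x/R)$,
where $\pi_0$ is a smooth radial map with a fixed profile that is the identity
on the ball of radius $2$ and has values in the ball of radius $3$. We choose
it so that its first two derivatives are bounded by absolute constants. For
$s\in\{1,2\}$, the function
\[
d_s(x):=\tfrac12\big\Vert(|A_sU^\top x|-\eta)_+\big\Vert
\]
is convex and $1$-Lipschitz, with $d_s(0)=0$. Split the clients into two groups
of size at least $n/3$, and let $s(i)$ be the group of client $i$. The instance
has $x_0=0$, exact gradients, and
\begin{equation}\label{eq:inst}
f_i(x):=F(U^\top\pi(x)),\qquad
\varphi_i(x):=D\max\{d_{s(i)}(x),\,2(\norm x-R')\}\qquad(1\le i\le n).
\end{equation}
The shared term $\varphi_0$ is the indicator of $\{\norm x\le R\}$. The map
$\pi$ and the second entry of the maximum serve only to make distant queries
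useless.

By Lemma~\ref{lem:F}(a), $\norm{\nabla F}\le CR$ on the ball of radius $3R$.
Since the second derivative of $\pi$ is at most $C/R$, the gradient of $f$ is
$C$-Lipschitz. The initial gap is at most $CK$, and each private regularizer is
convex and $2D$-Lipschitz. We write $b_j(x)$ for the coordinate $b_j$ of
$U^\top\pi(x)$.

\begin{lemma}\label{lem:kkt}
Let $\norm x\le R$, $v_0\in\partial\varphi_0(x)$ and
$\norm{\nabla f(x)+v_0+v}\le1/40$. Then $b_j(x)>4$ for all $j\le K-w+1$ in each
of the following cases.
\begin{enumerate}
\item[(a)] $\Lambda(y)\ge\Lambda(x)+\ip{v,y-x}-w/2$ for all $y$, where
$\Lambda$ is a nondecreasing function of the pair $(d_1,d_2)$ with
$\Lambda(0)=0$ and $\Lambda\ge D(d_1+d_2)/3$.
\item[(b)] $w\le m^2$ and $v=\avg v_i$, where $v_i\in\partial\varphi_i(y_i)$
and $\big(\avg\norm{y_i-x}^2\big)^{1/2}\le\sqrt w/(672m)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:kkt}.\end{proof}

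Finally, an algorithm cannot reach the later stages quickly.

\begin{lemma}\label{lem:hide}
Let $T\le Km/10$, let $p$ be large enough, and let $U$ be uniformly random. For
every $T$-round algorithm, with probability at least $1/2$ its output on
\eqref{eq:inst} satisfies $b_j(\hat x)<1$ for all $j>K/2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:hide}.\end{proof}

Since $K-w+1>K/2$, Lemmas~\ref{lem:kkt} and~\ref{lem:hide} together show that
more than $Km/10$ rounds are needed. We take $w=m^2$ for the KKT residual, and
$w=1$ for the natural residual and the PL condition.

\section{Conclusion}

We determined the round complexity of nonconvex composite FL with private
regularizers up to absolute constants. The noise term keeps its linear speedup,
while the remaining term grows polynomially in $1/\eps$ compared with the
shared case. The same construction shows that the exponent $5/2$ is optimal for
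affinely constrained problems under Slater's condition. The lower bounds
concern oracle access in high dimension. They do not apply to a regularizer
with a short description that a client is willing to send to the server. The
optimal dependence on $\rho$ when $\rho$ is much larger than the smoothness of
the losses remains open.

\appendix
\section{Proofs of Preliminary Results}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

The estimate $g_t$ averages $nQB$ conditionally independent samples, so
$\E\norm{\xi_t}^2\le\sigma^2/(nQB)\le\eps^2$.

Since $\beta\ge2L$, the function
$\varphi_i(y)+\frac\beta2\norm{y-x}^2+L\norm x^2$ is jointly convex in $(x,y)$.
Hence $e_i$ is $2L$-weakly convex. Also $\frac\beta2\norm x^2-e_i(x)$ is a
supremum of affine functions. Thus $e_i$ is $\beta$-smooth, and $\phi_t$ is
$3L$-strongly convex and $\hat L$-smooth. The function $\chi_t$ is convex. In
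this situation, Theorem~10.42 of \citet{beck2017} states that
\eqref{eq:fista} satisfies
\[
M_t(z^J)-\min M_t\le(1-\varkappa^{-1/2})^J
\Big(M_t(z^0)-\min M_t+\frac{3L}2\norm{z^0-\arg\min M_t}^2\Big).
\]
By strong convexity, the right side is at most $2e^{-2}<1/2$ times the initial
gap.

With $h:=y-x_t$, smoothness of $f$ gives
\[
\psi_\beta(y)\le\psi_\beta(x_t)+M_t(y)-M_t(x_t)-\ip{\xi_t,h}-\tfrac{5L}2\norm h^2 .
\]
Maximizing the last two terms over $h$ proves \eqref{eq:descent}.

If $\varphi_i$ is $G$-Lipschitz, then
$\varphi_i\ge e_i\ge\varphi_i+\min_{s\ge0}(\frac\beta2s^2-Gs)=\varphi_i-\zeta$.
Let $\tilde M_t$ be $M_t$ with each $e_i$ replaced by $\varphi_i$. It is
$4L$-strongly convex with minimizer $x_t^+$, and
$M_t\le\tilde M_t\le M_t+\zeta$. For $h:=x_t^+-x_t$ we get
\[
2L\norm h^2\le\tilde M_t(x_t)-\tilde M_t(x_t^+)\le\cD_t+\zeta .
\]
By smoothness,
$\psi(x_t)-\psi(x_t^+)\le\tilde M_t(x_t)-\tilde M_t(x_t^+)+\ip{\xi_t,h}+\frac{7L}2\norm h^2$.
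These two bounds give \eqref{eq:true}.\qed

\subsection{Proof of Lemma \ref{lem:F}}\label{app:F}

Differentiating \eqref{eq:F} gives $-\partial_{a_j}F=P_j$ and
$-\partial_{b_j}F=V_j-4(b_j-5)_+$, where
\begin{align}
P_j&:=\Psi(b_{j-1})\Phi'(a_j)+(-1-a_j)_++\omega_j(a_j-1)_+,\label{eq:Pj}\\
\omega_j&:=\frac1w\sum_{l\le K:\,j\in I_l}(1-\Psi(b_l))\,|S'(q_l)|\in[0,1],\notag\\
V_j&:=\Psi(b_{j+1})\Phi'(b_j)+(-1-b_j)_++\Gamma'(b_j)
+\Psi'(b_j)\big[\Phi(a_{j+1})+\Phi(b_{j-1})+S(q_j)\big].\label{eq:Vj}
\end{align}
The terms $\Phi(a_{K+1})$ and $\Phi(b_0)$ are omitted. Every summand in
\eqref{eq:Pj} and \eqref{eq:Vj} is nonnegative, and $V_j=0$ if $b_j\ge5$. The
function $F$ does not depend on the coordinates $r_{j,1},\dots,r_{j,m}$.

\textit{Part (a).} Apart from those containing $S$, each term of \eqref{eq:F}
involves at most two coordinates and has bounded second derivatives, and each
coordinate occurs in boundedly many of them. Where $S(q_l)\ne0$, we have
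$\norm{\nabla q_l}^2=2q_l/w\le122/w$. Moreover $\nabla q_l$ is
$(1/w)$-Lipschitz. So the second derivative of $(1-\Psi(b_l))S(q_l)$ along a
direction $h$ is at most $C(h_{b_l}^2+w^{-1}\sum_{j\in I_l}h_{a_j}^2)$ in
absolute value. Each $j$ lies in at most $w$ windows, so these bounds sum to at
most $C\norm h^2$.

At $z=0$ the only nonzero partial derivative is $\partial_{a_1}F=-1$. Every
term of \eqref{eq:F} is minimized at $z^*$, where $\Gamma(b_j)=3$, and is
bounded by an absolute constant at both $0$ and $z^*$. This proves the
remaining claims.

\textit{Part (b).} If coordinate $\ell$ lies in stage $j$, the later
coordinates that occur in $F$ are $b_l$ for $l\ge j$ and $a_l$ for $l>j$. On
$(-1,1)$ the functions $\Psi$, $\Gamma$, $W$, $(t-1)_+$ and $(t-5)_+$ vanish.
The remaining occurrences are $\Phi(a_l)$ for $l>j$ and $\Phi(b_l)$ for
$l\ge j$. They are multiplied by $\Psi(b_{l-1})=0$ and $\Psi(b_{l+1})=0$.

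\textit{Part (c).} Put $h_j:=5+(a_j-1)_+$ if $\omega_j>0$, and $h_j:=5$
otherwise. Obtain $z'$ by clipping $a_j$, $b_j$ and each $\sqrt m\,r_{j,i}$ to
$[0,h_j]$. Clipping is $1$-Lipschitz, so $|Az'|\le|Az|$.

If a coordinate is negative, the corresponding partial derivative of $F$ is
nonpositive. If $a_j>h_j$, then $\omega_j=0$ and $a_j>5$, so $P_j=0$. If
$b_j>h_j$, then $\partial_{b_j}F\ge0$. Hence $\ip{\nabla F(z),z-z'}\ge0$.

Every $j$ with $\omega_j>0$ lies in a window with $q_l\le61$. Divide
$\{1,\dots,K\}$ into at most $2K/w$ intervals of length at most $w$. A window
meets such an interval in an initial or a final segment. So within one
interval, two windows with $q_l\le61$ cover all $j$ with $\omega_j>0$. It
follows that $\sum_{\omega_j>0}(a_j-1)_+^2\le(2K/w)\cdot2\cdot122w=488K$, and
$\norm{z'}^2\le3\sum_jh_j^2\le3(50+976)K\le56^2K$.\qed

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

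\textit{Step I: The finished stages form an initial segment.} Let
\[
\theta_j:=-\ip{\nabla F(z),\nu_j}=P_j+V_j-4(b_j-5)_+ .
\]
Since $u\perp\nu_j$, the first condition in \eqref{eq:chain} gives
$\sum_j\theta_j^2\le3/16$. Call stage $j$ \emph{finished} if $b_j>4$. For an
unfinished stage,
\begin{equation}\label{eq:unfinished}
P_j+V_j=\theta_j<\tfrac12 .
\end{equation}
By \eqref{eq:Vj}, this excludes $b_j\in[2,4]$, where $\Gamma'=1$, and
$b_j\le-2$. So $|b_j|<2$, $\Psi(b_j)=0$ and $\Phi'(b_j)=1$. Then
\eqref{eq:unfinished} gives $\Psi(b_{j+1})<1$, so the next stage, if there is
one, is also unfinished. Hence the finished stages are $1,\dots,j_0$ for some
$j_0\ge0$.

\textit{Step II: The point is close to the kernel of $A$.} Let
$e:=z-\sum_jb_j\nu_j$. Let $A^{(j)}z$ denote the edges of stage $j$. By the
Cauchy--Schwarz inequality, $a_j/\sqrt m$ and each $r_{j,i}$ differ from
$b_j/\sqrt m$ by at most $\sqrt{m+1}\,\norm{A^{(j)}z}$. Thus
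$\norm e^2\le2m(m+1)\norm{Az}^2\le4m^2\norm{Az}^2$. Since
$\ip{u,z}=\ip{u,e}$, the two conditions in \eqref{eq:chain} yield
\begin{equation}\label{eq:tube}
14\sqrt w\,\norm e-w\le\ip{u,e}\le\tfrac14\norm e+\sum_jP_j(a_j-b_j).
\end{equation}
The numbers $a_j-b_j$ are coordinates of $e$. We bound the last sum in three
parts.

For unfinished stages we have $0\le P_j\le\theta_j$, so they contribute at most
$\frac12\norm e$. For a finished stage, the first two terms of \eqref{eq:Pj}
vanish unless $a_j<3<b_j$, so their contribution is nonpositive. It remains to
treat the third term for finished stages. If $j\le j_0$ and $\omega_j>0$, then
$j\in I_l$ for some $l>j_0$ with $q_l\le61$. The window of the smallest $l>j_0$
with $q_l\le61$ therefore contains all such $j$. Hence
$\sum_{j\le j_0}\omega_j^2(a_j-1)_+^2\le122w$, and this part contributes at
most $\sqrt{122w}\,\norm e$.

The right side of \eqref{eq:tube} is thus at most $13\sqrt w\,\norm e$. We
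conclude that
\begin{equation}\label{eq:close}
\sum_j(a_j-b_j)^2\le\norm e^2\le w .
\end{equation}

\textit{Step III: No window is saturated.} By \eqref{eq:Pj},
$P_j\le1+|a_j|$. If $b_j>5$, then $V_j=0$, and so
\[
4(b_j-5)=P_j-\theta_j\le2+b_j+|a_j-b_j| .
\]
Therefore $b_j\le8+|a_j-b_j|$ and $(a_j-1)_+\le7+2|a_j-b_j|$ for every $j$.
With \eqref{eq:close}, this gives $q_l\le(98w+8w)/(2w)=53$. Hence
$|S'(q_l)|=1$ for all $l$.

\textit{Step IV: Conclusion.} Suppose that $j_0\le K-w$, and let $j:=j_0+1$.
The stages $j,\dots,j+w-1$ exist and are unfinished, so $\omega_j=1$. Also
$\Psi(b_{j-1})=1$. Then
\[
P_j=\Phi'(a_j)+(-1-a_j)_++(a_j-1)_+\ge1
\]
for every value of $a_j$. This contradicts \eqref{eq:unfinished}.\qed

\subsection{Proof of Lemma \ref{lem:kkt}}\label{app:kkt}

\textit{Part (a).} Let $z:=U^\top x$, so that $\nabla f(x)=U\nabla F(z)$. We
first bound $v_0$. If $v_0\ne0$, then $\norm x=R$ and $v_0$ is a positive
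multiple of $x$. Take $z'$ from Lemma~\ref{lem:F}(c) and put $x':=Uz'$. Then
$\norm{x'}\le R/2$ and $\Lambda(x')\le\Lambda(x)$. Consequently,
\[
\ip{\nabla f(x),x-x'}\ge0,\qquad\ip{v,x-x'}\ge-\frac w2,\qquad
\ip{v_0,x-x'}\ge\frac R2\norm{v_0}.
\]
The three left sides sum to at most $\frac1{40}\cdot\frac{3R}2$. So
$\norm{v_0}\le3/40+w/R\le1/8$. In either case, $u:=U^\top v$ satisfies
$\norm{\nabla F(z)+u}\le1/4$.

The function $\Lambda$ is constant along each line $x+\R U\nu_j$. The
hypothesis on $v$ therefore forces $u\perp\nu_j$. Applying it with $y=x-Uz$,
where $\Lambda(y)=0$, gives
\[
\ip{u,z}\ge\Lambda(x)-\frac w2
\ge\frac D6\big(\norm{Az}-\eta\sqrt N\big)-\frac w2
\ge28m\sqrt w\,\norm{Az}-w .
\]
Lemma~\ref{lem:chain} now applies.

\textit{Part (b).} We have $\norm{y_i-x}<\sqrt n$, so $\norm{y_i}<R'$ and $v_i$
is a subgradient of $Dd_{s(i)}$ at $y_i$. For all $y$,
\[
Dd_{s(i)}(y)\ge Dd_{s(i)}(x)+\ip{v_i,y-x}-2D\norm{y_i-x}.
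\]
The average of the last term over $i$ is at most $2D\sqrt w/(672m)=w/2$. So
part~(a) applies with $\Lambda=\frac Dn\sum_id_{s(i)}$.\qed

\subsection{Proof of Lemma \ref{lem:hide}}\label{app:hide}

Fix the randomness of the algorithm. Any four consecutive pairs
$(\ell,\ell+1)$ of coordinates include two adjacent edges of one stage. So for
each round $t\le T$ and each group $s$, there is
$\ell=\ell(t,s)\in\{4t-3,\dots,4t\}$ such that $(\ell,\ell+1)$ is an edge of
the \emph{other} group.

Consider a simulated run in which group $s$ is answered in round $t$ according
to \emph{truncated} functions. These are defined by \eqref{eq:inst} with the
columns of $U$ after the $\ell(t,s)$-th set to zero. By induction, the queries
and answers of that group in round $t$ depend only on the first $\ell(t,s)$
columns. The output depends only on the first $4T$ columns.

To each gradient query $x$ attach the vector $\pi(x)$. To each proximal query
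attach its answer, if the answer has norm at most $2R'$. To the output attach
$\pi(\hat x)$, with $\ell:=4T$. Each attached vector $y$ has norm at most
$3R'$ and is determined by the first $\ell$ columns. Given these columns, a
later column $U_l$ is uniform on the unit sphere of their orthogonal
complement, so $\E\ip{U_l,y}^2\le9R'^2/(p-N)$. There are at most $2nQT+1$
attached vectors. By Chebyshev's inequality and a union bound, for large $p$
the following event has probability at least $1/2$: every attached vector
satisfies $|\ip{U_l,y}|<\eta/2$ for all $l>\ell$.

On this event all simulated answers are correct. For gradient queries this
follows from Lemma~\ref{lem:F}(b). For proximal queries, truncation only
deletes edges from $d_s$, because $(\ell,\ell+1)$ is not an edge of group $s$.
The truncated regularizer is therefore at most the true one everywhere. The two
agree at the simulated answer $y$. Indeed, if $\norm y\le2R'$, the deleted
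edges have absolute value at most $\eta$. If $\norm y>2R'$, both equal
$2D(\norm y-R')$, since $d_s(y)\le\norm y$. So $y$ also solves the true
proximal problem.

Thus the real and the simulated runs coincide. For $j>K/2$, the coordinate
$b_j$ has index $j(m+2)>4T$, so $|b_j(\hat x)|<\eta/2<1$.\qed

\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:step},
\begin{equation}\label{eq:outer}
\psi_\beta(x_{t+1})\le\psi_\beta(x_t)-\frac{\cD_t}2+\frac{\norm{\xi_t}^2}{10L}.
\end{equation}
Since $\underline\psi\le\psi_\beta\le\psi$ and $H\ge k$, summing over $t$ gives
$L\,\E\cD_{\hat t}\le3\eps^2$.

\textit{Part (a).} Write $t=\hat t$. The point $z$ in line~6 satisfies
$M_t(z)-\min M_t\le\cD_t/\varkappa$. The last step gives
$M_t(\hat x)\le M_t(z)-\frac{\hat L}2\norm{\hat x-z}^2$. Hence
\[
s:=\hat L(z-\hat x)+\nabla\phi_t(\hat x)-\nabla\phi_t(z)\in\partial M_t(\hat x),
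\qquad\norm s^2\le8\hat L\cD_t/\varkappa=24L\cD_t .
\]
Both $\hat x$ and $x_t$ have gap at most $\cD_t$, so
$\norm{\hat x-x_t}^2\le8\cD_t/(3L)$ by strong convexity. The vector
\[
r:=s+\nabla f(\hat x)-g_t-6L(\hat x-x_t)\in\partial\psi_\beta(\hat x)
\]
therefore satisfies $\E\norm r^2\le C\eps^2$. By \eqref{eq:env}, it has the
form required in \eqref{eq:kkt}, with $y_i=\prox_{\varphi_i/\beta}(\hat x)$.

It remains to bound the consensus error. If $G/\eps\le k$, then
$L\norm{y_i-\hat x}\le LG/\beta\le\eps$. Otherwise $\beta\ge Lk$. By
\eqref{eq:outer} and by \eqref{eq:descent} with $y=\hat x$,
\[
\frac\beta{2n}\sum_{i=1}^n\E\norm{y_i-\hat x}^2
\le\E\psi_\beta(\hat x)-\underline\psi\le\Delta+\frac{H\eps^2}{10L}\le2\Delta .
\]
So the second term of \eqref{eq:kkt} has expectation at most $4\eps^2$. The
number of rounds is at most $H(B+J)+J\lceil\log_2\varkappa\rceil+1$. This is
$\cO(T_{\mathrm{kkt}})$ because $\varkappa\le(7+k)/3$.

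\textit{Part (b).} Here $\zeta\le\eps^2/(2L)$. Since $\varphi$ is $2L$-weakly
convex, $\prox_{\gamma\varphi}$ is $\frac32$-Lipschitz. Thus
$\Rn(x_t)\le6L\norm{x_t^+-x_t}+\frac32\norm{\xi_t}$, and \eqref{eq:true} gives
$\E\,\Rn(x_{\hat t})^2\le C\eps^2$. The number of rounds is
$H(B+J)=\cO(T_{\mathrm{nat}})$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

It suffices to treat the two summands of each bound separately.

\textit{The noise term.} Take identical losses and let all regularizers be
zero. Both residuals then equal $\norm{\nabla f}$. Theorem~3 of
\citet{arjevani2023} states that, for $k\ge C$ and in large enough dimension,
every randomized algorithm needs at least $cL\Delta\sigma^2/\eps^4$ stochastic
gradients to guarantee $\E\norm{\nabla f(\hat x)}\le\eps$ under
Assumptions~\ref{as:noise} and~\ref{as:smooth}. A $T$-round algorithm uses at
most $nQT$ of them.

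\textit{Scaling.} Let $L_0\ge1$ be an absolute bound on the smoothness
constants of the normalized losses used below. Given $\alpha>0$, put
$\tau:=L_0\alpha/L$ and replace each function $h$ of the instance by
$\alpha\tau h(\cdot/\tau)$. The losses become $L$-smooth. Lipschitz constants
are multiplied by $\alpha$. So are both residuals, if in the normalized
instance they are defined with $L_0$ in place of $L$.

Take $\alpha:=2000\eps$ and $K:=\lfloor ck\rfloor$, so that the initial gap is
at most $\Delta$. We show that on the event of Lemma~\ref{lem:hide} the
normalized residual is at least $10^{-3}$. The scaled squared residual then has
mean at least $2\eps^2$ over $U$ and the randomness of the algorithm, and hence
also for some fixed $U$. This rules out every $T\le Km/10$.

\textit{The KKT residual.} Let
$m:=\lfloor c'\sqrt{\min\{G/\eps,k\}}\rfloor$ and $w:=m^2$, and suppose that
$m\ge1$. For a small absolute constant $c'$, we have $w\le K/2$ and
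$2D\alpha=336m^2\alpha\le G$. If $\Rk(\hat x)<10^{-3}$, then
Lemma~\ref{lem:kkt}(b) gives $b_{K-w+1}(\hat x)>4$. This is impossible on the
event of Lemma~\ref{lem:hide}.

\textit{The natural residual.} Let $w:=1$ and
$m:=\lfloor G/(336\alpha)\rfloor$, and suppose that $m\ge1$. Then
$2D\alpha\le G$. If $\Rn(\hat x)<10^{-3}$, the point
$x^+:=\prox_{\gamma\varphi}(\hat x-\gamma\nabla f(\hat x))$ satisfies
\[
\norm{x^+-\hat x}<1,\qquad\dist(0,\partial\psi(x^+))\le2\Rn(\hat x)<1/40 .
\]
Lemma~\ref{lem:kkt}(b) with $y_i=x^+$ gives $b_K(x^+)>4$. So $b_K(\hat x)>3$,
which is again impossible on that event.

\textit{The case $m=0$.} In this case the claimed bound is of order $k$. Use
\eqref{eq:inst} with $m=w=1$, and modify it as follows. Add to $f_i$ the Moreau
envelope of $\varphi_i$ with parameter $\beta=336\cdot672$, and then set the
private regularizers to zero. The new losses are $C$-smooth, and the gap is
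still at most $CK$. Their gradients can be computed from the old oracles, so
Lemma~\ref{lem:hide} still applies. By \eqref{eq:env}, the gradient of the
envelope at $x$ is a subgradient of the old $\varphi_i$ at a point within
distance $2D/\beta=1/672$ of $x$. So Lemma~\ref{lem:kkt}(b) applies whenever
$\dist(0,\partial\psi(x))\le1/40$. Both arguments above go through and rule out
$T\le K/10$.\qed

\subsection{Proof of Theorem \ref{thm:PL}}\label{app:PL}

\textit{Upper bound.} Run lines 1--4 with accuracy parameter $\eps'$ and
$\beta=L(2+G^2/\eps'^2)$. Optimality of $x_t^+$ gives
$\dist(0,\partial\psi(x_t^+))\le7L\norm{x_t^+-x_t}+\norm{\xi_t}$. Applying
Assumption~\ref{as:PL} at $x_t^+$ and using \eqref{eq:true}, we obtain
\[
\psi(x_t)-\psi^*\le\frac{CL}\mu\big(\cD_t+\zeta+\norm{\xi_t}^2/L\big).
\]
Combine this with \eqref{eq:outer}, $\psi_\beta\le\psi\le\psi_\beta+\zeta$ and
$\zeta\le\eps'^2/(2L)$. The result is
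\[
\E[\psi(x_{t+1})-\psi^*]\le\Big(1-\frac{c\mu}L\Big)\E[\psi(x_t)-\psi^*]
+\frac{C\eps'^2}L .
\]
Use epochs $j=1,\dots,\lceil\log_2(\Delta/\eps)\rceil$, each started at the
last iterate of the previous one. Epoch $j$ has $H=\lceil C'L/\mu\rceil$ and
$\eps'^2=c'\mu\Delta2^{-j}$. For suitable absolute constants $c'$ and $C'$,
induction shows that it ends with expected gap at most $\Delta2^{-j}$. It takes
$\cO\big(\frac L\mu(1+G/\eps'+\sigma^2/(nQ\eps'^2))\big)$ rounds. Summing over
$j$ gives the bound.

\textit{Lower bound.} Take \eqref{eq:inst} with $w=1$, so that $R\le C\sqrt K$.
Add $\frac\lambda2\norm x^2$ to every loss, where $\lambda:=1/(80R)$, and call
the new objective $\tilde\psi$. The added term does not depend on $U$, so
Lemma~\ref{lem:hide} is unaffected. We claim that $\tilde\psi$ satisfies the PL
condition with modulus $c/K$. Let $\norm x\le R$ and
$s\in\partial\tilde\psi(x)$.

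Suppose that $\norm s\le1/80$. Since $\lambda\norm x\le1/80$,
Lemma~\ref{lem:kkt}(b) places $x$ in the convex set
$X:=\{x:\norm x\le R,\ b_j(x)>4\text{ for all }j\}$. In particular, $X$
contains the minimizers of $\tilde\psi$. When all $b_j>4$, the function $F$
equals a constant plus
\[
\sum_j\big[W(a_j)-\Phi(a_j)-\Gamma(b_j)+2(b_j-5)_+^2\big].
\]
Here $W-\Phi$ is convex on $\R$ and $-\Gamma$ is convex on $(4,\infty)$. So
$\tilde\psi$ is $\lambda$-strongly convex on $X$, and
$2\lambda(\tilde\psi(x)-\min\tilde\psi)\le\norm s^2$.

Suppose that $\norm s>1/80$. On the ball we have $\norm{\nabla f}\le CR$.
Convexity and $\varphi(0)=0$ give $\varphi(x)\le(\norm s+CR)R$. Hence
$\tilde\psi(x)-\min\tilde\psi\le CR^2+R\norm s\le CK\norm s^2$. This proves the
claim.

The point $Uz^*$ has squared norm $75K$ and satisfies $\varphi(Uz^*)=0$. So
$\min\tilde\psi\le F(z^*)+K/2$. On the event of Lemma~\ref{lem:hide}, at least
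$K/2$ stages have $\Gamma(b_j(\hat x))=0$. Lemma~\ref{lem:F}(a) then gives
$\tilde\psi(\hat x)-\min\tilde\psi\ge K$.

Now scale as in Appendix~\ref{app:lower}, with $K:=\lfloor c'L/\mu\rfloor$ and
with $\alpha$ chosen so that $\alpha\tau K=4\eps$. The PL modulus is at least
$\mu$, the initial gap is at most $C\eps\le\Delta$, and $\alpha$ is of order
$\sqrt{\mu\eps}$. Take $m:=\lfloor G/(336\alpha)\rfloor\ge1$. For $T\le Km/10$
the expected gap is at least $2\eps$ for some $U$. Since $Km$ is of order
$LG/(\mu\sqrt{\mu\eps})$, the proof is complete.\qed

\subsection{Proof of Corollary \ref{cor:slater}}\label{app:slater}

\textit{Upper bound.} We may take $\Delta=1$. Run Algorithm~\ref{alg} with
$Q=1$, $H=\lceil\eps^{-2}\rceil$ and $\beta=2+1/\eps$. This uses
$\cO(\eps^{-5/2})$ oracle calls. As in Appendix~\ref{app:upper}, we obtain
$r=\nabla f(\hat x)+v_0+(v_1+v_2)/2$ with $\E\norm r^2\le C\eps^2$ and
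$v_i=\beta(\hat x-y_i)$ for $i=1,2$.

Let $x^\circ$ be the center of the inner ball. Since the $v_i$ are normal
vectors, $\ip{v_0,\hat x-x^\circ}\ge0$ and
$\ip{v_i,\hat x-x^\circ}\ge\ip{v_i,y_i-x^\circ}\ge\norm{v_i}/18$ for $i=1,2$.
Thus $\norm{v_1}+\norm{v_2}\le72(1+\norm r)$, and
$\E\norm{y_i-\hat x}^2\le C\eps^2$. Rescaling $\eps$ by a constant gives the
upper bound.

\textit{Lower bound.} Take $w=m^2$ and $K=2m^4$, so that $R$ and $D$ are both
of order $m^2$. For $(x,t)\in\R^p\times\R$, consider the objective
$\hat f(x,t):=F(U^\top\pi(x))+Dt$ and the sets
\[
\cC_0:=\{\norm x\le R,\ |t|\le4R\},\qquad
\cC_s:=\{\norm x\le2R,\ d_s(x)\le t\le8R\}\quad(s=1,2).
\]
They lie in the ball of radius $9R$. Each contains the origin and the ball of
radius $R/2$ around $(0,2R)$.

Lemma~\ref{lem:hide} holds for projections onto $\cC_1$ and $\cC_2$ by the same
proof. Truncation enlarges $\cC_s$ and projections are bounded. On the good
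event the simulated projection lies in the true set, so it is the true
projection. We count each oracle call as one round.

Suppose that $(x,t)\in\cC_0$, that $(y_s,t_s)\in\cC_s$ lie within distance
$\delta:=10^{-4}$ of $(x,t)$, and that normal vectors at these three points
give a stationarity error of at most $1/40$. The constraints $\norm{y_s}\le2R$,
$t_s\le8R$ and $t\ge-4R$ are then inactive. The normal vector to $\cC_s$ is
therefore $\theta_s(u_s,-1)$, where $u_s\in\partial d_s(y_s)$, $\theta_s\ge0$,
and $\theta_s=0$ unless $t_s=d_s(y_s)$.

Put $\bar\theta:=(\theta_1+\theta_2)/2$. The last coordinate of the
stationarity condition gives $\bar\theta\ge D-1>0$. So $t_s=d_s(y_s)\le2R$ for
some $s$, and the constraint $t\le4R$ is inactive as well. The same coordinate
now gives $\bar\theta\le D+1$.

Feasibility implies $t\ge\max_sd_s(x)-2\delta$. For each $s$ with $\theta_s>0$
and all $y$, it follows that
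\[
\max\{d_1(y),d_2(y)\}\ge t_s+\ip{u_s,y-y_s}
\ge\max\{d_1(x),d_2(x)\}+\ip{u_s,y-x}-4\delta .
\]
Since $4\bar\theta\delta\le w/2$, Lemma~\ref{lem:kkt}(a) applies with
$\Lambda=\bar\theta\max\{d_1,d_2\}$ and $v=(\theta_1u_1+\theta_2u_2)/2$. It
gives $b_{K-w+1}(x)>4$.

Finally, shrink the sets by the factor $9R$ and replace $\hat f$ by
$\hat f(9R\,\cdot)/(CR^2)$. For a large absolute constant $C$, the hypotheses
of the corollary hold. A KKT residual below $c/R$ in the scaled problem implies
the conditions above. Choose $m=\lfloor c'\eps^{-1/2}\rfloor$ so that
$c/R\ge2\eps$. By Lemma~\ref{lem:hide}, more than $Km/10=m^5/5$ oracle calls
are needed.\qed

\begin{thebibliography}{99}

\bibitem[Alghunaim et~al.(2021)]{alghunaim2021}
S.~A. Alghunaim, E.~K. Ryu, K.~Yuan, and A.~H. Sayed.
Decentralized proximal gradient algorithms with linear convergence rates.
\emph{IEEE Transactions on Automatic Control}, 66(6), 2021.

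\bibitem[Arjevani and Shamir(2015)]{arjevani2015}
Y.~Arjevani and O.~Shamir.
Communication complexity of distributed convex learning and optimization.
In \emph{NeurIPS}, 2015.

\bibitem[Arjevani et~al.(2023)]{arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming}, 199, 2023.

\bibitem[Beck(2017)]{beck2017}
A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[B{\"o}hm and Wright(2021)]{bohm2021}
A.~B{\"o}hm and S.~J. Wright.
Variable smoothing for weakly convex composite functions.
\emph{Journal of Optimization Theory and Applications}, 188, 2021.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Mathematical Programming}, 184, 2020.

\bibitem[Ghadimi et~al.(2016)]{ghadimi2016}
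S.~Ghadimi, G.~Lan, and H.~Zhang.
Mini-batch stochastic approximation methods for nonconvex stochastic composite
optimization. \emph{Mathematical Programming}, 155, 2016.

\bibitem[Huang et~al.(2026)]{huang2026}
K.~Huang, S.~Pu, and K.~H. Johansson.
Achieving linear speedup for composite federated learning.
arXiv:2602.03357, 2026.

\bibitem[Karimireddy et~al.(2020)]{karimireddy2020}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning.
In \emph{ICML}, 2020.

\bibitem[Kong et~al.(2019)]{kong2019}
W.~Kong, J.~G. Melo, and R.~D.~C. Monteiro.
Complexity of a quadratic penalty accelerated inexact proximal point method for
solving linearly constrained nonconvex composite programs.
\emph{SIAM Journal on Optimization}, 29(4), 2019.

\bibitem[Li et~al.(2021)]{li2021}
H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie.
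Complexity lower bounds for nonconvex-strongly-concave min-max optimization.
In \emph{NeurIPS}, 2021.

\bibitem[Li and Xu(2021)]{lixu2021}
Z.~Li and Y.~Xu.
Augmented Lagrangian-based first-order methods for convex-constrained programs
with weakly convex objective.
\emph{INFORMS Journal on Optimization}, 3(4), 2021.

\bibitem[Lin et~al.(2022)]{lin2022}
Q.~Lin, R.~Ma, and Y.~Xu.
Complexity of an inexact proximal-point penalty method for constrained smooth
non-convex optimization.
\emph{Computational Optimization and Applications}, 82, 2022.

\bibitem[Liu et~al.(2025)]{liu2025}
W.~Liu, Q.~Lin, and Y.~Xu.
Lower complexity bounds of first-order methods for affinely constrained
composite nonconvex problems.
\emph{Mathematics of Operations Research}, 2025.

\bibitem[Masiha et~al.(2026)]{masiha2026}
S.~Masiha, N.~Kiyavash, and P.~Thiran.
Sharp first-order lower bounds under $\alpha$-Polyak--{\L}ojasiewicz conditions.
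arXiv:2606.28278, 2026.

\bibitem[Nedi{\'c} et~al.(2010)]{nedic2010}
A.~Nedi{\'c}, A.~Ozdaglar, and P.~A. Parrilo.
Constrained consensus and optimization in multi-agent networks.
\emph{IEEE Transactions on Automatic Control}, 55(4), 2010.

\bibitem[Palenzuela et~al.(2025)]{palenzuela2025}
K.~Palenzuela, A.~Dadras, A.~Yurtsever, and T.~L{\"o}fstedt.
Provable reduction in communication rounds for non-smooth convex federated
learning. arXiv:2503.21627, 2025.

\bibitem[Song and Xu(2026)]{song2026}
J.~Song and Z.~Xu.
Lower bounds for stochastic first-order algorithms with variance reduction in
nonconvex--concave minimax optimization. arXiv:2610.01662, 2026.

\bibitem[Sun and Hong(2019)]{sun2019}
H.~Sun and M.~Hong.
Distributed non-convex first-order optimization and information processing:
Lower complexity bounds and rate optimal algorithms.
\emph{IEEE Transactions on Signal Processing}, 67(22), 2019.

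\bibitem[Woodworth and Srebro(2016)]{woodworth2016}
B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives.
In \emph{NeurIPS}, 2016.

\bibitem[Woodworth et~al.(2018)]{woodworth2018}
B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro.
Graph oracle models, lower bounds, and gaps for parallel stochastic
optimization. In \emph{NeurIPS}, 2018.

\bibitem[Yuan et~al.(2021)]{yuan2021}
H.~Yuan, M.~Zaheer, and S.~Reddi.
Federated composite optimization. In \emph{ICML}, 2021.

\bibitem[Yue et~al.(2023)]{yue2023}
P.~Yue, C.~Fang, and Z.~Lin.
On the lower bound of minimizing Polyak--{\L}ojasiewicz functions.
In \emph{COLT}, 2023.

\bibitem[Zhang and Luo(2022)]{zhang2022}
J.~Zhang and Z.-Q. Luo.
A global dual error bound and its application to the analysis of linearly
constrained nonconvex optimization.
\emph{SIAM Journal on Optimization}, 32(3), 2022.

\end{thebibliography}
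\end{document}
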